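\documentclass{amsart}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal Path Lengths for Gossip Algorithms]{The Long and the Short of Consensus: Optimal Path Lengths for Gossip Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
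Path gossip solves the average consensus problem by repeatedly averaging the values along a path of the network. We ask how many different path lengths an efficient protocol must use, and we give a formula, tight up to universal constants, for the worst-case communication cost in terms of the permitted lengths. Over all connected networks on $n$ nodes, the best choice of $k$ lengths costs $\Theta(n^{1+2/(3k)})$ for fixed $k$. With all lengths permitted, the worst-case cost is $(1+o(1))\,n\ln^2 n$, and a simple random stopping rule achieves $O(n\ln^2 n)$ on every network. Up to a constant, the lower bounds hold even when the paths are chosen with full knowledge of the node values. We also determine, network by network, the order of the cost of any single length up to a quarter of the diameter.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each node of a network holds a number, and that all nodes wish to learn the mean of these numbers using as few transmissions as possible. This is the \emph{average consensus} problem. A linear number of transmissions suffices if the network can coordinate a computation over a whole spanning tree. \emph{Gossip} protocols avoid such coordination: in each iteration a small group of nodes replaces its values by their mean, and nothing else is remembered. When the groups are single edges~\cite{boyd}, this can take on the order of $n^3$ transmissions on a network with $n$ nodes.

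\emph{Path gossip} uses larger groups at little extra effort. A packet travels along a path, adds up the values that it meets, and carries their mean back the same way. B\'en\'ezit, Dimakis, Thiran, and Vetterli~\cite{benezit} proved that this needs only a linear number of transmissions on grids and random geometric graphs. Haddock, Jarman, and Yap~\cite{hjy} treated path gossip on arbitrary connected networks, alongside clique and independent edge set gossip, as an instance of the block Kaczmarz method. The only path length that appears in their guarantee is the largest one, and their experiments use paths of one fixed length.

In this paper we ask whether it helps to mix lengths, and if so, how many lengths are needed and how they should be spaced. On vertex-transitive networks one length turns out to be enough. On general networks each further length lowers the exponent of the cost, and logarithmically many lengths make path gossip nearly linear regardless of the topology.

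\subsection{Contributions}

We prove three kinds of results.
\begin{itemize}
\item We determine, up to universal constants, the worst-case cost of path gossip with a prescribed set of lengths. For networks of diameter $D\le n/2$, the best $k\le\ln D$ lengths cost $\Theta(k^2nD^{2/(3k)})$. The lower bound applies to random, deterministic, and greedy schedules alike.
\item We show that with unrestricted lengths the worst-case cost is $(1+o(1))\,n\ln^2n$. We also give an explicit protocol of cost at most $2n(1+\ln n)^2$ that works with any symmetric routing table, however congested.
\item We show that on each individual network, the cost of a single length $\ell\le D/4$ is determined up to a constant by a covering number and a semidefinite program. This extends the linear bound known for the torus to all vertex-transitive networks.
\end{itemize}

We count transmissions only, and do not consider delay or the load on individual nodes.

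\subsection{Organization}

Section~\ref{subsec:notation} defines the cost of a set of lengths, Section~\ref{subsec:main} states the results, and Section~\ref{subsec:related} compares them with earlier work. In Section~\ref{sec:proof} we relate the cost to convergence and prove the main theorem. Section~\ref{sec:all} treats unrestricted lengths, and Section~\ref{sec:one} treats a single length on a given network.

\subsection{Notation and Definitions}\label{subsec:notation}

Throughout, $\G=(\V,\mathcal{E})$ is a connected undirected network with $n\ge2$ nodes, graph distance $d(u,v)$, and diameter $D$. Paths do not repeat nodes. The \emph{length} $|\tau|$ of a path $\tau$ is its number of edges, so averaging along $\tau$ takes $2|\tau|$ transmissions. An \emph{$\ell$-window} of a path is a subpath of length $\ell$. Where a set of nodes is expected, a path stands for its set of nodes. We write $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. Implied constants are universal unless a parameter is said to be fixed.

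For a nonempty set $S\subseteq\V$, let $\ve{P}_S$ be the orthogonal projector that subtracts from the entries of $\ve{x}\in\mathbb{R}^{\V}$ in $S$ their mean and sets all other entries to zero. Thus
\begin{equation}\label{eq:var}
\norm{\ve{P}_S\ve{x}}^2=\min_{z\in\mathbb{R}}\sum_{v\in S}(x_v-z)^2=\frac1{|S|}\sum_{\{u,v\}\subseteq S}(x_u-x_v)^2 .
\end{equation}
We abbreviate $\ve{P}=\ve{P}_{\V}$. Starting from $\ve{c}_0=\ve{c}$, path gossip along $\tau_1,\tau_2,\dots$ produces the iterates
\[
\ve{c}_t=(\ve{I}-\ve{P}_{\tau_t})\ve{c}_{t-1},
\]
and the consensus vector is $\ve{c}^*=\ve{c}-\ve{P}\ve{c}$. In the notation of~\cite{hjy}, $\ve{P}_\tau=\ve{Q}_\tau^\dagger\ve{Q}_\tau$, where $\ve{Q}$ is the incidence matrix.

\begin{definition}
Let $L$ be a set of positive integers, and call a path \emph{admissible} if its length is in $L$. The \emph{cost} of $L$ on $\G$ is
\[
\C_L(\G)=\min\Big\{\sum_\tau w_\tau|\tau| \;:\; w_\tau\ge0,\ \sum_\tau w_\tau\ve{P}_\tau\succeq\ve{P}\Big\},
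\]
where $\tau$ ranges over the admissible paths and $\min\emptyset=\infty$. We write $\C_\ell$ when $L=\{\ell\}$, and $\C_{\mathrm{all}}$ when every length is permitted.
\end{definition}

Normalizing the weights shows that $\C_L(\G)$ is the least ratio of $\E|\tau|$ to the spectral gap of $\E\ve{P}_\tau$ over all distributions on admissible paths. Proposition~\ref{prop:cost} will show that, up to a constant, it is also the number of transmissions needed to halve the squared error. Taking traces gives $\C_L(\G)\ge n-1$.

\begin{definition}
For $L=\{\ell_1<\dots<\ell_k\}$ with $\ell_k\le D$, let
\[
h_0=\ell_1^{1/2},\qquad h_i=\Big(\frac{\ell_{i+1}}{\ell_i}\Big)^{1/3}\quad(1\le i<k),\qquad h_k=\frac{D}{\ell_k},
\]
and define
\[
\Phi(L,D)=1+\sum_{i=0}^k(h_i-1).
\]
\end{definition}

\begin{definition}
For $2\le D<n$, the \emph{double broom} $\B_{n,D}$ is the tree on $n$ nodes arranged in \emph{layers} $1,\dots,D+1$ as follows. Layers $2,\dots,D$ hold one node each. The remaining $n-D+1$ nodes are split as evenly as possible between layers $1$ and $D+1$. Two nodes are adjacent when their layers are consecutive. This tree has diameter $D$.
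\end{definition}

\subsection{Main Results}\label{subsec:main}

We begin with the answer to the question of how many lengths are needed.

\begin{corollary}\label{cor:k}
Let $3\le D\le n/2$ and $1\le k\le\ln D$. Then
\[
\max_{\G}\ \min_{|L|\le k}\ \C_L(\G)=\Theta\big(k^2\,n\,D^{2/(3k)}\big),
\]
where $\G$ ranges over the connected networks with $n$ nodes and diameter $D$. The upper bound is achieved by a set $L$ that depends only on $k$ and $D$. For fixed $k$, the maximum over all connected networks with $n$ nodes is $\Theta(n^{1+2/(3k)})$.
\end{corollary}

Thus one well-chosen length lowers the worst-case cost from the $n^3$ of pairwise gossip to $n^{5/3}$, two lengths give $n^{4/3}$, and three give $n^{11/9}$. The corollary follows from our main theorem, which applies to arbitrarily spaced lengths.

\begin{theorem}\label{thm:main}
Let $2\le D<n$, let $L=\{\ell_1<\dots<\ell_k\}$ with $\ell_k\le D$, and let $\Phi=\Phi(L,D)$.
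\begin{enumerate}
\item If $\ell_k\le D/2$, then every connected network with $n$ nodes and diameter $D$ satisfies
\[
\C_L(\G)\le 72^2\,n\,\Phi^2 .
\]
\item The double broom satisfies
\[
\C_L(\B_{n,D})\ge\tfrac1{18}(n-D)\,\Phi^2 .
\]
Moreover, it has an initial vector from which every sequence of admissible paths that halves $\norm{\ve{c}_t-\ve{c}^*}^2$ has total length at least $(n-D)\Phi^2/144$.
\end{enumerate}
\end{theorem}

\begin{remark}
The three exponents in $\Phi$ have different sources. The square root arises because a whole path may have to be spent on each leaf. The term $D/\ell_k$ accounts for diffusion across the network by the longest paths. The cube roots measure the difficulty of passing from one permitted length to the next.
\end{remark}

\begin{remark}\label{rem:clique}
Clique and independent edge set blocks give no saving over single edges in this measure. By~\eqref{eq:var}, a clique $S$ has $\ve{P}_S=\frac2{|S|}\sum_{\{u,v\}\subseteq S}\ve{P}_{\{u,v\}}$. These weights sum to $|S|-1$, the number of edges needed to span $S$. Likewise, the projector of an independent edge set is the sum of the projectors of its edges. Both protocols therefore have optimal cost exactly $\C_1(\G)$, which is of order $nD^2$ in the worst case.
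\end{remark}

When all lengths are permitted, $\Phi$ is of order $\ln D$. In this case we can identify the leading constant.

\begin{theorem}\label{thm:all}
Every connected network satisfies $\C_{\mathrm{all}}(\G)\le n(\ln D+6)^2$. For $6\le D<n$ we have $\C_{\mathrm{all}}(\B_{n,D})\ge(n-D)\ln^2(D/6)$. Consequently, as $n\to\infty$,
\[
\max_{|\V|=n}\C_{\mathrm{all}}(\G)=(1+o(1))\,n\ln^2n .
\]
\end{theorem}

A simple protocol comes within a factor $2+o(1)$ of this bound. A \emph{symmetric routing} assigns to each ordered pair of distinct nodes a path $\pi_{uv}$ from $u$ to $v$, in such a way that $\pi_{vu}$ is the reverse of $\pi_{uv}$. Algorithm~\ref{alg:harmonic} sends a packet toward a random target, but lets it turn back early.

\begin{algorithm}[H]
\caption{Harmonic Path Gossip}\label{alg:harmonic}
\begin{algorithmic}[1]
\Procedure{HPG}{$\G,\ve{c}_0=\ve{c},\{\pi_{uv}\}$}
\For{$t=1,2,\dots$}
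\State Draw an ordered pair $(u,v)$ of distinct nodes uniformly at random.
\State Forward a packet from $u$ along $\pi_{uv}$.
\State After hop $j$, stop if the packet is at $v$, and otherwise stop with probability $1/(j+1)$.
\State $\ve{c}_t\leftarrow(\ve{I}-\ve{P}_\tau)\ve{c}_{t-1}$, where $\tau$ is the path traveled.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:harmonic}
If all routes of a symmetric routing have length at most $M$, then the paths used by Algorithm~\ref{alg:harmonic} have expected length at most $H_M$, and
\[
\E\norm{\ve{c}_t-\ve{c}^*}^2\le\Big(1-\frac1{2nH_M}\Big)^t\norm{\ve{c}-\ve{c}^*}^2 .
\]
\end{proposition}

Our last theorem explains when a single length is enough. Let $\G^\ell$ be the network on $\V$ in which distinct nodes are adjacent if their distance in $\G$ is at most $\ell$. Let $\nu_\ell(\G)$ be the \emph{fractional covering number}: the least total of nonnegative weights on the paths of length $\ell$ such that the paths through each node have weight at least one.

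\begin{theorem}\label{thm:one}
For every connected network and every integer $1\le\ell\le D/4$,
\[
\max\{\ell\,\nu_\ell(\G),\ \C_1(\G^\ell)\}\le\C_\ell(\G)\le2600\max\{\ell\,\nu_\ell(\G),\ \C_1(\G^\ell)\}.
\]
\end{theorem}

\begin{corollary}\label{cor:transitive}
If $\G$ is connected and vertex-transitive and $\ell=\max\{1,\lfloor D/4\rfloor\}$, then $\C_\ell(\G)=\Theta(n)$.
\end{corollary}

\subsection{Related Work}\label{subsec:related}

We review the closest results on path gossip and optimized sampling, and then credit the tools that we borrow.

\textbf{Path gossip.} The linear bounds of~\cite{benezit} concern grids and random geometric graphs on a torus. They are proved by bounding congestion in a Poincar\'e inequality, using the geometry of those networks. Tsianos and Rabbat~\cite{tsianos} use several scales in a different way. Their hierarchy of $k$ levels, with pairwise exchanges between elected representatives, costs $O(kn+n^{1+(2/3)^{k-1}})$ on random geometric graphs. See~\cite{survey} for a survey.

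For arbitrary networks, Haddock, Jarman, and Yap~\cite{hjy}, building on the framework of Loizou and Richt\'arik~\cite{loizou}, bound the rate constant by $1-r\alpha(\G)/(\beta d)$. Here $d$ paths cover each edge at least $r$ times, $\alpha(\G)$ is the algebraic connectivity, and $2\le\beta\le4$. The paths of such a covering have mean length at least $r|\mathcal{E}|/d$. The cost certified by this bound is therefore never below $2|\mathcal{E}|/\alpha(\G)$, which is the cost of uniform pairwise gossip and can be of order $n^3$. Their result applies to any given covering, whereas we choose the distribution of the paths. We know of no earlier near-linear bound for path gossip on all networks, and of no earlier lower bound in terms of the number of lengths.

\textbf{Optimized sampling.} Boyd, Ghosh, Prabhakar, and Shah~\cite{boyd} cast the choice of edge probabilities as a semidefinite program. Up to normalization, $\C_1$ is the reciprocal of Fiedler's absolute algebraic connectivity~\cite{fiedler}, and the relaxation time of the fastest mixing Markov process of~\cite{sun}. The bound $\C_1(\G)=O(nD^2)$, which is the case $L=\{1\}$ of Theorem~\ref{thm:main}(1), is known; see Olesker-Taylor and Zanetti~\cite[Theorem C]{otz}.

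\textbf{Tools.} We pass from random to arbitrary schedules by Gao's union bound for products of projectors~\cite{gao}, and we use Welford's formula for updating a variance~\cite{welford}. The condition $\norm{\ve{P}_\tau\ve{x}}^2\le|\tau|$ in our lower bounds is a discrete form of bounded mean oscillation, for which the logarithm is the classical example~\cite{jn}. The cube roots come from the balancing that gives the one-dimensional Gagliardo--Nirenberg inequality $\norm{f}_\infty^3\le C\norm{f'}_\infty\norm{f}_2^2$. The proofs below are self-contained.

\section{The Cost of Path Gossip}\label{sec:proof}

In this section we first justify the definition of cost. We then prove the two parts of Theorem~\ref{thm:main} and deduce Corollary~\ref{cor:k}.

\subsection{Cost and convergence}

\begin{proposition}\label{prop:cost}
Fix $\G$ and $L$, and write $\C=\C_L(\G)$.
\begin{enumerate}
\item If $\C<\infty$, there is a distribution on admissible paths such that, for every $\ve{c}$ and $0<\varepsilon<1$, independent sampling reaches $\E\norm{\ve{c}_t-\ve{c}^*}^2\le\varepsilon\norm{\ve{c}-\ve{c}^*}^2$ with expected total length at most $\C\,(1+\ln(1/\varepsilon))$.
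\item If a finite, possibly random, sequence of admissible paths that does not depend on $\ve{c}$ halves the expected squared error for every $\ve{c}$, then its expected total length is at least $\C/8$.
\item Suppose that $\kappa>0$ and $\norm{\ve{P}_\tau\ve{x}}^2\le\kappa|\tau|$ for every admissible $\tau$. Then $\C\ge\norm{\ve{P}\ve{x}}^2/\kappa$, and every sequence of admissible paths that halves the squared error from $\ve{c}=\ve{x}$ has total length at least $\norm{\ve{P}\ve{x}}^2/(8\kappa)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\ve{y}_t=\ve{c}_t-\ve{c}^*$ and $\ve{d}_t=\ve{y}_{t-1}-\ve{y}_t=\ve{P}_{\tau_t}\ve{y}_{t-1}$. Then $\ve{P}\ve{y}_t=\ve{y}_t$ and $\norm{\ve{y}_t}^2=\norm{\ve{y}_{t-1}}^2-\norm{\ve{d}_t}^2$.

For (1), take optimal weights and let $s=\sum_\tau w_\tau$. Since $\ve{P}_\tau\preceq\ve{P}$, we have $s\ge1$. Sampling $\tau$ with probability $w_\tau/s$ gives $\E\norm{\ve{y}_t}^2\le(1-1/s)^t\norm{\ve{y}_0}^2$, and each iteration has expected length $\C/s$. Take $t=\lceil s\ln(1/\varepsilon)\rceil$.

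For the other parts, let $\Delta=\norm{\ve{y}_0}^2-\norm{\ve{y}_T}^2=\sum_{t=1}^T\norm{\ve{d}_t}^2$. By Cauchy--Schwarz,
\[
\Delta\le2\langle\ve{y}_0,\ve{y}_0-\ve{y}_T\rangle=2\sum_{t=1}^T\langle\ve{P}_{\tau_t}\ve{c},\ve{d}_t\rangle\le2\Big(\sum_{t=1}^T\norm{\ve{P}_{\tau_t}\ve{c}}^2\Big)^{1/2}\Delta^{1/2}.
\]
This yields Gao's inequality~\cite{gao},
\begin{equation}\label{eq:gao}
\norm{\ve{y}_0}^2-\norm{\ve{y}_T}^2\le4\sum_{t=1}^T\norm{\ve{P}_{\tau_t}\ve{c}}^2 .
\end{equation}
For (2), let $w_\tau$ be eight times the expected number of uses of $\tau$. By~\eqref{eq:gao}, these weights are feasible. For (3), any feasible weights satisfy $\norm{\ve{P}\ve{x}}^2\le\sum_\tau w_\tau\norm{\ve{P}_\tau\ve{x}}^2\le\kappa\sum_\tau w_\tau|\tau|$. For a halving sequence, \eqref{eq:gao} gives $\frac12\norm{\ve{P}\ve{x}}^2\le4\kappa\sum_t|\tau_t|$.
\end{proof}

\subsection{The upper bound}

Fix $L$. For a nonnegative quadratic form $q$ on $\mathbb{R}^\V$, define
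\[
\cost(q)=\min\Big\{\sum_\tau w_\tau|\tau| \;:\; w_\tau\ge0,\ q(\ve{x})\le\sum_\tau w_\tau\norm{\ve{P}_\tau\ve{x}}^2\text{ for all }\ve{x}\Big\},
\]
with $\tau$ ranging over the admissible paths. This functional is monotone, subadditive, and positively homogeneous, and $\C_L(\G)=\cost(\norm{\ve{P}\ve{x}}^2)$.

For a vector $\ve{a}$, put $\norm{\ve{a}}_L=\cost(\langle\ve{a},\ve{x}\rangle^2)^{1/2}$. Applying $(s+t)^2\le(1+\theta)s^2+(1+1/\theta)t^2$ and optimizing over $\theta>0$ shows that $\norm{\ve{a}+\ve{b}}_L\le\norm{\ve{a}}_L+\norm{\ve{b}}_L$. Hence $\norm{\cdot}_L$ is a seminorm, possibly taking the value $\infty$. Let $\ve{u}_A$ be the uniform probability vector on a nonempty set of nodes $A$, and let
\[
\rho(A,B)=\norm{\ve{u}_A-\ve{u}_B}_L .
\]
Then $\rho$ satisfies the triangle inequality, and $\rho(A,B)^2$ is the cost of comparing the mean over $A$ with the mean over $B$. For any nonempty $Z\subseteq\V$, \eqref{eq:var} gives $\norm{\ve{P}\ve{x}}^2\le\sum_v(x_v-\langle\ve{u}_Z,\ve{x}\rangle)^2$. Writing $v$ for $\{v\}$, we obtain
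\begin{equation}\label{eq:chain}
\C_L(\G)\le\sum_{v\in\V}\rho(v,Z)^2 .
\end{equation}
We will join every node to a common set $Z$ by a chain of admissible paths. The next two lemmas estimate the links of this chain.

\begin{lemma}\label{lem:slide}
Let $\ell\in L$.
\begin{enumerate}
\item If $A$ is a nonempty set of nodes of a path $\tau$ of length $\ell$, then $\rho(A,\tau)\le\sqrt{\ell/|A|}$.
\item If two paths $\sigma,\tau$ of length $\ell$ share at least $\ell/2$ nodes, then $\rho(\sigma,\tau)\le3$.
\item If $\sigma,\tau$ are $\ell$-windows of a common path that start $s$ steps apart, then $\rho(\sigma,\tau)\le3\lceil2s/\ell\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), note that $\langle\ve{u}_A-\ve{u}_\tau,\ve{x}\rangle^2=\langle\ve{u}_A,\ve{P}_\tau\ve{x}\rangle^2\le\norm{\ve{P}_\tau\ve{x}}^2/|A|$. For (2), apply (1) twice to the set of shared nodes, which gives the bound $2\sqrt2$. For (3), slide the window by at most $\lceil\ell/2\rceil$ steps at a time. Consecutive windows share at least $\lfloor\ell/2\rfloor+1$ nodes, so (2) applies to each move.
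\end{proof}

If $\sigma$ is a window of $\tau$, then part (1) bounds $\rho(\sigma,\tau)$ by the square root of the ratio of their lengths. Spreading $\sigma$ over several windows first improves this to a cube root.

\begin{lemma}\label{lem:cube}
Let $a<b$ belong to $L$, let $\tau$ be a path of length $b$, and let $\sigma$ be its first $a$-window. Then $\rho(\sigma,\tau)\le5(b/a)^{1/3}$.
\end{lemma}

\begin{proof}
Let $h=(b/a)^{1/3}$ and $J=\lceil h/2\rceil$. For $0\le j<J$, let $\sigma_j$ be the $a$-window that starts $j(a+1)$ steps along $\tau$. These windows have disjoint node sets, and they fit inside $\tau$. Indeed, this is clear if $J=1$, and otherwise $h>2$, so that $J\le h$ and $J(a+1)\le2ah\le ah^3=b$.

Let $A$ be the union of their node sets, so that $\ve{u}_A$ is the average of the vectors $\ve{u}_{\sigma_j}$. Lemma~\ref{lem:slide}(3) gives $\rho(\sigma,\sigma_j)\le12j$, and by convexity of the seminorm,
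\[
\rho(\sigma,A)\le\frac1J\sum_{j=0}^{J-1}12j=6(J-1)\le3h .
\]
Since $|A|\ge ah/2$, Lemma~\ref{lem:slide}(1) gives $\rho(A,\tau)\le\sqrt2\,h$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We first discard lengths that lie close together. Let $m_1=\ell_1$, and let $m_{j+1}$ be the least element of $L$ that is at least $2m_j$, for as long as one exists. The last term $m=m_s$ satisfies $\ell_k/2<m\le D/2$.

Suppose that $m_j=\ell_p$ and $m_{j+1}=\ell_{q+1}$, and put $S_j=\sum_{i=p}^q(h_i-1)$. Then $S_j\ge\sum_{i=p}^q\ln h_i\ge\frac13\ln2$. Since $\ell_q<2m_j$,
\[
\Big(\frac{m_{j+1}}{m_j}\Big)^{1/3}\le2^{1/3}h_q\le2^{1/3}(1+S_j)\le7S_j .
\]
Summing over $j$, we get
\begin{equation}\label{eq:thin}
\sum_{j=1}^{s-1}\Big(\frac{m_{j+1}}{m_j}\Big)^{1/3}\le7\sum_{i=1}^{k-1}(h_i-1).
\end{equation}

Now fix a shortest path $R$ between two nodes at distance $D$, and let $Z$ be an $m$-window of $R$. For each node $v$, define $T_v$ by following a shortest path from $v$ to the node set of $R$, and then following $R$ to its farther end. The first part meets $R$ only in its last node, so $T_v$ is a path. It has length at most $2D$, and its final part, of length at least $D/2$, lies in $R$.

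Let $\tau_j$ be the first $m_j$-window of $T_v$. Lemma~\ref{lem:slide}(1), Lemma~\ref{lem:cube}, and~\eqref{eq:thin} give
\[
\rho(v,\tau_s)\le\rho(v,\tau_1)+\sum_{j=1}^{s-1}\rho(\tau_j,\tau_{j+1})\le h_0+35\sum_{i=1}^{k-1}(h_i-1).
\]
Slide $\tau_s$ by at most $2D-m$ steps to the last $m$-window of $T_v$. This is a window of $R$, and sliding it along $R$ by at most $D-m$ steps brings it to $Z$. By Lemma~\ref{lem:slide}(3) and $h_k\ge2$,
\[
\rho(\tau_s,Z)\le\frac{12D}{m}+\frac{6D}{m}\le36h_k\le72(h_k-1).
\]
Hence $\rho(v,Z)\le72\Phi$ for every $v$, and~\eqref{eq:chain} completes the proof.
\end{proof}

\subsection{The lower bound}

We use two properties of $\B_{n,D}$. First, a path visits each layer at most once, unless it has length two and joins two leaves of the same layer. Second, suppose that $\ve{x}$ is constant on each of the two end layers, and that the two values differ by $\delta$. If these layers have $N_1$ and $N_2$ nodes, then $|N_1-N_2|\le1$, and~\eqref{eq:var} gives
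\begin{equation}\label{eq:ends}
\norm{\ve{P}\ve{x}}^2\ge\frac{N_1N_2}{N_1+N_2}\,\delta^2\ge\frac{n-D}4\,\delta^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We build a test vector from a spike and one ramp for each length. For $t\ge1$, let $\varphi_0(t)$ equal $h_0$ at $t=1$ and zero elsewhere, and let
\[
\varphi_i(t)=\min\big\{h_i-1,\ \max\{0,\,h_i-t/\ell_i\}\big\}\qquad(1\le i\le k).
\]
The ramp $\varphi_i$ equals $h_i-1$ up to $t=\ell_i$, has slope $-1/\ell_i$ on $[\ell_i,h_i\ell_i]$, and is zero afterwards. These intervals have disjoint interiors, because $h_i\ell_i\le\ell_{i+1}$ for $i<k$, and the last of them ends at $D$. Let $F=\sum_{i=0}^k\varphi_i$, and set $x_v=F(t)$ for each node $v$ in layer $t$. Then $F(1)=\Phi$ and $F(D+1)=0$, so $\norm{\ve{P}\ve{x}}^2\ge(n-D)\Phi^2/4$ by~\eqref{eq:ends}.

Let $\tau$ be a path of length $\ell_j$. Write $\ve{x}=\ve{x}'+\ve{x}''$, where $\ve{x}'$ comes from $\sum_{i<j}\varphi_i$ and $\ve{x}''$ comes from $\sum_{i\ge j}\varphi_i$. The second sum has Lipschitz constant at most $1/\ell_j$, so the values of $\ve{x}''$ on $\tau$ lie in an interval of length one. Therefore
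\[
\norm{\ve{P}_\tau\ve{x}''}^2\le(\ell_j+1)/4\le\ell_j/2 .
\]
For the first sum, we take Euclidean norms over the positive integers. For $1\le i<k$,
\[
\norm{\varphi_i}\le(h_i-1)\sqrt{h_i\ell_i}\le(h_i^{3/2}-1)\sqrt{\ell_i}=\sqrt{\ell_{i+1}}-\sqrt{\ell_i}.
\]
Since $\norm{\varphi_0}=\sqrt{\ell_1}$, these bounds telescope to $\|\sum_{i<j}\varphi_i\|\le\sqrt{\ell_j}$. The path visits each layer at most twice, so $\norm{\ve{P}_\tau\ve{x}'}^2\le2\ell_j$. Altogether,
\[
\norm{\ve{P}_\tau\ve{x}}^2\le\Big(\sqrt{2\ell_j}+\sqrt{\ell_j/2}\Big)^2=\tfrac92|\tau| .
\]
Both claims now follow from Proposition~\ref{prop:cost}(3) with $\kappa=9/2$.
\end{proof}

\begin{remark}
Large degrees are not essential here. Join the roots of two complete binary trees of depth $p\ge1$ by a path of length between $1$ and $2^p$, and number the layers from the leaves of one tree to the leaves of the other. Each path still visits each layer at most twice, and each end layer holds a constant fraction of the nodes. The same proof gives $\C_L=\Omega(n\Phi^2)$ on this tree of maximum degree three.
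\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Let $h=D^{1/(3k)}$, so that $h\ge e^{1/3}$. For the upper bound, take
\[
L=\big\{\lceil h^{3i-1}/4\rceil:1\le i\le k\big\}.
\]
Its least element is at most $h^2$, and consecutive elements have ratio at most $2h^3$. Its largest element lies between $D/(4h)$ and $\lceil D/4\rceil\le D/2$. Thus every $h_i$ is at most $4h$, so $\Phi\le4(k+1)h$, and Theorem~\ref{thm:main}(1) applies.

For the lower bound, consider any set of at most $k$ lengths on $\B_{n,D}$. Lengths above $D$ do not occur in this tree and may be deleted. If none remain, the cost is infinite. If $j\ge1$ remain, then
\[
h_0^2\,h_1^3\cdots h_{j-1}^3\,h_j=D .
\]
The left side is a product of $3j$ factors, each at least one. Append $3(k-j)$ factors equal to one. The arithmetic--geometric mean inequality then gives $3\sum_{i=0}^j(h_i-1)\ge3k(h-1)$. Hence $\Phi\ge k(h-1)\ge kh/4$, and Theorem~\ref{thm:main}(2) applies.

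Finally, fix $k$. Taking $D=\lfloor n/2\rfloor$ gives the lower bound of order $n^{1+2/(3k)}$. The upper bound above did not use $D\le n/2$, so it covers all $D\ge e^k$. For smaller diameters take $L=\{1\}$. Adjacent nodes then satisfy $\rho(u,v)\le\sqrt2$ by~\eqref{eq:var}, so~\eqref{eq:chain} gives, for every connected network,
\begin{equation}\label{eq:pair}
\C_1(\G)\le2nD^2 .
\end{equation}
This is $O(n)$ when $D<e^k$.
\end{proof}

\section{Paths of Unrestricted Length}\label{sec:all}

In this section every path is admissible. We replace the chain of Section~\ref{sec:proof} by one that grows a single node at a time, which loses nothing in the leading constant.

Given numbers $y_0,y_1,\dots$, let $\mu_j$ be the mean of $y_0,\dots,y_j$, and let $V_j=\sum_{i=0}^j(y_i-\mu_j)^2$. Expanding the squares gives Welford's formula~\cite{welford},
\begin{equation}\label{eq:welford}
V_j-V_{j-1}=\frac{j}{j+1}(y_j-\mu_{j-1})^2=j(j+1)(\mu_j-\mu_{j-1})^2 .
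\end{equation}

\begin{lemma}\label{lem:harmonic}
Let $\pi$ be a path of length $m\ge1$ that starts at $v$. Let $\tau$ be its first $J$-window, where $J\in\{1,\dots,m\}$ is random with $\Pr(J\ge j)=1/j$ for $1\le j\le m$. Then $\E|\tau|=H_m$, and
\[
\big(x_v-\langle\ve{u}_\pi,\ve{x}\rangle\big)^2\le H_m\,\E\norm{\ve{P}_\tau\ve{x}}^2\quad\text{for all }\ve{x}.
\]
In particular, $\rho(v,\pi)\le H_m$.
\end{lemma}

\begin{proof}
We have $\E J=\sum_j\Pr(J\ge j)=H_m$. Let $y_0,\dots,y_m$ be the values of $\ve{x}$ along $\pi$. By~\eqref{eq:welford},
\[
\E\norm{\ve{P}_\tau\ve{x}}^2=\sum_{j=1}^m\frac{V_j-V_{j-1}}{j}=\sum_{j=1}^m(j+1)(\mu_j-\mu_{j-1})^2 .
\]
By Cauchy--Schwarz, $(\mu_0-\mu_m)^2$ is at most this sum times $\sum_{j=1}^m1/(j+1)\le H_m$. The weights $w_\sigma=H_m\Pr(\tau=\sigma)$ then show that $\rho(v,\pi)^2\le H_m^2$.
\end{proof}

\subsection{Harmonic path gossip}

\begin{proof}[Proof of Proposition~\ref{prop:harmonic}]
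Given $(u,v)$ and $j\le|\pi_{uv}|$, the packet makes at least $j$ hops with probability $\prod_{i<j}\frac{i}{i+1}=1/j$. So Lemma~\ref{lem:harmonic} applies, and $\E|\tau|\le H_M$. Let $E_{uv}$ be the conditional expectation of $\norm{\ve{P}_\tau\ve{x}}^2$ given $(u,v)$. The routes $\pi_{uv}$ and $\pi_{vu}$ have the same nodes. Comparing both $x_u$ and $x_v$ with the mean over these nodes gives $(x_u-x_v)^2\le2H_M(E_{uv}+E_{vu})$. Summing over pairs in~\eqref{eq:var},
\[
\norm{\ve{P}\ve{x}}^2\le\frac{2H_M}{n}\sum_{u\ne v}E_{uv}=2(n-1)H_M\,\E\norm{\ve{P}_\tau\ve{x}}^2 .
\]
Thus each iteration removes, in expectation, at least a fraction $1/(2nH_M)$ of the squared error.
\end{proof}

\subsection{The leading constant}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $R$ and $T_v$ as in the proof of Theorem~\ref{thm:main}(1), and let $A$ be their set of common nodes. Then $|A|\ge D/2$ and $|T_v|\le2D$. Lemmas~\ref{lem:harmonic} and~\ref{lem:slide}(1) give
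\[
\rho(v,R)\le\rho(v,T_v)+\rho(T_v,A)+\rho(A,R)\le H_{2D}+2+\sqrt2\le\ln D+6 .
\]
The upper bound follows from~\eqref{eq:chain}.

For the lower bound, let $q=\lfloor D/6\rfloor$ and $F(t)=\sum_{i=t}^q1/i$, which is zero for $t>q$. On $\B_{n,D}$, set $x_v=F(t)-F(D+2-t)$ for $v$ in layer $t$. We claim that $\norm{\ve{P}_\tau\ve{x}}^2\le|\tau|$ for every path $\tau$. There are three cases.

If $\tau$ joins two leaves of the same layer, its middle value differs from the other two by one, so $\norm{\ve{P}_\tau\ve{x}}^2=2/3$.

If $\tau$ meets both a layer $t\le q$ and a layer $t\ge D+2-q$, then $|\tau|\ge4q$, while
\[
\norm{\ve{P}_\tau\ve{x}}^2\le2\sum_{t=1}^qF(t)^2=2\sum_{i,i'=1}^q\frac1{\max\{i,i'\}}=2\sum_{i=1}^q\frac{2i-1}{i}\le4q .
\]

Otherwise, by symmetry, we may assume that the values along $\tau$ are $F(t),F(t+1),\dots,F(t+\ell)$, where $\ell=|\tau|$ and $t\ge1$. The $j$th increment of this sequence has absolute value at most $1/j$. Its pairwise differences are therefore dominated by those of $H_0,\dots,H_\ell$, and by~\eqref{eq:var} it suffices to treat the latter sequence. The mean of $H_0,\dots,H_{j-1}$ is $H_j-1$, so~\eqref{eq:welford} gives $V_\ell=\sum_{j=1}^\ell j/(j+1)\le\ell$. This proves the claim.

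The end layers carry the values $\pm H_q$, and $H_q\ge\ln(q+1)\ge\ln(D/6)$. By~\eqref{eq:ends} and Proposition~\ref{prop:cost}(3) with $\kappa=1$, we obtain $\C_{\mathrm{all}}(\B_{n,D})\ge(n-D)\ln^2(D/6)$. The asymptotic formula follows by using $D<n$ in the upper bound and $D=\lfloor n/\ln n\rfloor$ in the lower bound.
\end{proof}

\begin{remark}
The leading constant refers to the cost $\C_{\mathrm{all}}$. For the total length that an arbitrary schedule needs to halve the squared error, Proposition~\ref{prop:cost}(3) gives the worst-case lower bound $(\frac18-o(1))\,n\ln^2n$.
\end{remark}

\section{Paths of a Single Length}\label{sec:one}

We now fix the network and take $L=\{\ell\}$ with $\ell\le D/4$. Every node $u$ has some node at distance at least $D/2\ge2\ell$ from it. We may therefore fix a shortest path $R_u$ from $u$ to a node at distance exactly $2\ell$. Let $Z_u$ be the last $\ell$-window of $R_u$. The next lemma shows that the mean over $Z_u$ can stand in for the mean over any admissible path near $u$.

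\begin{lemma}\label{lem:local}
If an admissible path $\tau$ contains $u$, then $\rho(\tau,Z_u)\le15$. If $d(u,v)\le\ell$, then $\rho(Z_u,Z_v)\le27$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slide}(3), the first and last $\ell$-windows of a path of length between $\ell$ and $3\ell$ are at $\rho$-distance at most $12$.

Let $r$ be the last node of $R_u$ that lies on $\tau$. Then $d(u,r)\le\ell$, so the part of $R_u$ from $r$ onward contains $Z_u$. The node $r$ splits $\tau$ into two parts. Follow the longer part toward $r$, and continue along $R_u$ to its end. By the choice of $r$, this is a path. It has length at most $3\ell$, its last $\ell$-window is $Z_u$, and its first $\ell$-window shares at least $\ell/2$ nodes with $\tau$. Hence $\rho(\tau,Z_u)\le3+12$.

For the second claim, follow a shortest path from $v$ toward $u$ until it first meets $R_u$, and continue along $R_u$ to its end. The meeting point is within distance $\ell$ of $u$, so this path has length between $\ell$ and $3\ell$ and ends with $Z_u$. Its first $\ell$-window contains $v$, and so is within $15$ of $Z_v$ by the first claim.
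\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $w$ be feasible weights for $\C_\ell(\G)$. Comparing diagonal entries at a node $v$ gives
\[
\frac{\ell}{\ell+1}\sum_{\tau\ni v}w_\tau\ge\frac{n-1}{n}\ge\frac{\ell}{\ell+1}.
\]
So $w$ is a fractional cover, and $\C_\ell(\G)\ge\ell\,\nu_\ell(\G)$. Also, the nodes of an admissible path form a clique of $\G^\ell$. By Remark~\ref{rem:clique}, the path can be replaced by edges of $\G^\ell$ at the same cost, and so $\C_\ell(\G)\ge\C_1(\G^\ell)$.

For the upper bound, define a vector $\ve{g}$, depending linearly on $\ve{x}$, by $g_v=\langle\ve{u}_{Z_v},\ve{x}\rangle$. Then
\begin{equation}\label{eq:split}
\norm{\ve{P}\ve{x}}^2\le2\norm{\ve{x}-\ve{g}}^2+2\norm{\ve{P}\ve{g}}^2 .
\end{equation}
If $(y_\tau)$ is an optimal fractional cover, then
\[
\norm{\ve{x}-\ve{g}}^2\le\sum_\tau y_\tau\sum_{v\in\tau}(x_v-g_v)^2\le2\sum_\tau y_\tau\Big(\norm{\ve{P}_\tau\ve{x}}^2+\sum_{v\in\tau}\langle\ve{u}_\tau-\ve{u}_{Z_v},\ve{x}\rangle^2\Big).
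\]
By Lemma~\ref{lem:local}, this form has cost at most $2\big(\ell+15^2(\ell+1)\big)\nu_\ell(\G)\le902\,\ell\,\nu_\ell(\G)$. Next, if $(w_{uv})$ are optimal edge weights for $\C_1(\G^\ell)$, then
\[
\norm{\ve{P}\ve{g}}^2\le\frac12\sum_{\{u,v\}}w_{uv}(g_u-g_v)^2 .
\]
By Lemma~\ref{lem:local} again, this form has cost at most $\frac12\cdot27^2\,\C_1(\G^\ell)$. Substituting in~\eqref{eq:split} gives
\[
\C_\ell(\G)\le1804\,\ell\,\nu_\ell(\G)+729\,\C_1(\G^\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transitive}]
The lower bound $n-1$ always holds, and if $D<4$ the upper bound follows from~\eqref{eq:pair}. Suppose that $D\ge4$. The image of a fixed path of length $\ell$ under a uniformly random automorphism contains each node with probability $(\ell+1)/n$. Hence $\nu_\ell(\G)\le n/(\ell+1)$. The network $\G^\ell$ has diameter $\lceil D/\ell\rceil\le7$, so $\C_1(\G^\ell)\le98n$ by~\eqref{eq:pair}. Now apply Theorem~\ref{thm:one}.
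\end{proof}

\section{Conclusions}

The worst-case cost of path gossip is governed by the spacing of the permitted lengths, through the quantity $\Phi(L,D)$. A fixed number $k$ of lengths leaves a polynomial overhead of $n^{2/(3k)}$ over the linear lower bound. Using all scales reduces the overhead to $\ln^2n$, and no schedule of paths improves on this order. One length suffices when the nodes can be covered efficiently by long paths, as on the torus and every other vertex-transitive network.

Several questions remain. Theorem~\ref{thm:one} assumes $\ell\le D/4$, and we do not know whether it holds for longer paths, which is the relevant range for dense random networks. We also lack a network-by-network formula for two or more lengths. Finally, it would be useful to know how the best lengths change under a bound on the load of each node, or under the edge communication errors studied in~\cite{hjy}.

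\end{document}
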